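\documentclass[aps,pre,11pt,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tA}{\tilde A}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Variational and control representations of driven processes\\ from a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chetrite and Touchette found that the driven process, which describes the long-time fluctuations of a Markov process, solves a family of variational problems and an optimal control problem. We prove these representations by completing one square and integrating the result. The argument gives the exact deficit of every competing control, and hence uniqueness, without the level-2.5 large deviation principle, Lagrange multipliers, ensemble equivalence or dynamic programming. It covers all smooth nondegenerate diffusions on a torus. On $\R^d$ we assume, as in the original work, a positive eigenfunction with normalizable dual, an ergodic driven process with finite stationary costs, and a finite scaled cumulant generating function; no growth bound on the eigenfunction is needed. The rate function is represented at the values that the driven process makes typical. Jump processes and Markov chains are treated under corresponding ergodicity and boundary assumptions.
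\end{abstract}

\maketitle

\section{Introduction}

A Markov process observed for a long time $T$ occasionally produces an atypical value of a time-integrated observable $A_T$. Chetrite and Touchette \cite{CT1} described such fluctuations by a second Markov process, the \emph{driven process}, built from the dominant eigenfunction of a tilted generator. In \cite{CT2} they characterized this process by optimization. It maximizes a functional whose maximum is the scaled cumulant generating function (SCGF) $\Lambda_k$. It minimizes a constrained functional whose minimum is the rate function $I(a)$. It is also the long-horizon limit of an optimally controlled process. These results are now used to compute large deviation functions \cite{Cloete}, and our aim is to give them a simpler proof.

The central statement can be written as an equality. Let $F$ be the drift of the original diffusion and $F_k$ that of the driven one. For an ergodic drift $u$ with finite stationary costs, let $\tA(u)$ be the typical value of $A_T$, and let $K(u|v)$ be half the stationary mean square of $u-v$. Under the hypotheses of Sec.~\ref{sec:driven},
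\be
k\tA(u)-K(u|F)=\Lambda_k-K(u|F_k).
\label{eq:gap}
\ee
The last term vanishes only for $u=F_k$, so the optimal value, the optimizer and its uniqueness are all visible in (\ref{eq:gap}).

We obtain this equality from a pointwise identity containing an arbitrary drift $u$ and an arbitrary positive function $h$. Other choices of $u$ and $h$ give the path measure of the driven process, the eigenfunction principles and the finite-horizon controller. As in \cite{CT2}, the existence of the eigenfunction on $\R^d$ is a hypothesis. The equivalence of the driven and conditioned processes, which is the theorem of \cite{CT1}, is neither used nor reproved.

The ingredients of the proof have a long history, which we recall next. A closer comparison of proofs follows in Sec.~\ref{sec:comp}.

\subsection{Control approaches}

Completing a square after a logarithmic transform is the classical verification method of stochastic control \cite{FS}. Its link with principal eigenvalues goes back to Holland \cite{Holland} and Karatzas \cite{Karatzas}, after the variational formula of Donsker and Varadhan \cite{DV}. Bierkens, Chernyak, Chertkov and Kappen \cite{BCCK} included current-type costs on compact manifolds. Arapostathis, Biswas, Borkar and Kumar \cite{ABBK} treated bounded domains and $\R^d$, without currents. What we add is a second use of the square: kept inside the identity, it controls the martingale term. Together with recurrence, this makes estimates at infinity unnecessary.

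\subsection{Relative entropy approaches}

For finite Markov chains, (\ref{eq:gap}) is the Pythagorean relation of information projections \cite{CCC,HW}. At finite times, the deficit of a control is known to be a relative entropy on path space \cite{Jack}. The shortest earlier proof of the representations that we know, in Sec.~III\,D of \cite{CT2}, rests on the same fact. We also borrow Cram\'er's tilting argument for the rate function, and the familiar observation of ergodic theory that the increment of a function along a stationary path has no drift.

\section{Theory of driven processes}

We work with diffusions and mostly keep the notation of \cite{CT2}. Jump processes and Markov chains are left to Appendices~\ref{app:jump} and \ref{app:chain}.

\subsection{Process and observable}

On $\R^d$ or the torus $\mathbb{T}^d$, consider
\be
dX_t=u\,dt+\sum_i\sigma_i(X_t)\circ dW^i_t,\qquad X_0=x.
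\label{eq:sde}
\ee
The fields $\sigma_i$ are smooth and $D=\sum_i\sigma_i\sigma_i^{\mathsf T}$ is invertible at each point. We write $\|v\|^2=v\cdot D^{-1}v$. The path measure on $[0,T]$ is $\PP_{u,T}$, its expectation is $\E_u$, and the generator is
\be
L_u=\hat u\cdot\nabla+\tfrac12\nabla\cdot D\nabla,\qquad
\hat u=u-\tfrac12\sum_i(\nabla\cdot\sigma_i)\sigma_i .
\ee
The original process has a smooth drift $u=F$ and does not explode.

For smooth $f$ and $g$, the observable and its generating function are
\be
A_T=\frac1T\int_0^T f(X_t)\,dt+\frac1T\int_0^T g(X_t)\circ dX_t,\qquad
G_T(x,k)=\E_F[e^{TkA_T}].
\ee
The SCGF and the rate function are
\be
\Lambda_k=\lim_{T\to\infty}\frac1T\ln G_T(x,k),\qquad
I(a)=-\lim_{\delta\to0}\limsup_{T\to\infty}\frac1T\ln\PP_{F,T}\{|A_T-a|<\delta\}.
\ee
This $I$ is the usual rate function whenever $A_T$ satisfies a large deviation principle (LDP).

\subsection{Standard tools}

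We use four standard facts; see \cite{RY,SV} for the first three and \cite{Khas} for the last.

\begin{itemize}
\item \textbf{It\^o's formula.} For a smooth vector field $p$, possibly time dependent,
\be
p\circ dX_t=\big[\hat u\cdot p+\tfrac12\nabla\cdot(Dp)\big]dt+dM_t,\qquad
d\langle M\rangle_t=\|Dp\|^2dt,
\label{eq:ito}
\ee
where $M_t=\sum_i\int_0^t p\cdot\sigma_i\,dW^i$ is a continuous local martingale.

\item \textbf{Martingale bound.} For each $\eps>0$ there is an integrable random variable $Y_\eps$ such that
\be
|M_t|\le Y_\eps+\tfrac{\eps}{4}\langle M\rangle_t\qquad\text{for all }t.
\label{eq:mart}
\ee
Indeed, the maximal inequality for the supermartingales $\exp(\pm\frac\eps2M-\frac{\eps^2}8\langle M\rangle)$ shows that $\sup_t(|M_t|-\frac\eps4\langle M\rangle_t)$ exceeds $y$ with probability at most $2e^{-\eps y/2}$.

\item \textbf{Girsanov's theorem.} Take $u=F$ in (\ref{eq:ito}). If $Z=\exp(M_T-\frac12\langle M\rangle_T)$ has mean one, then the process has drift $F+Dp$ under $Z\,d\PP_{F,T}$. The mean is one whenever the diffusion with that drift does not explode.

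\item \textbf{Ergodic theorem.} Call a smooth drift $u(x)$ \emph{ergodic} if its diffusion does not explode and has an invariant probability density $\rho_u$. This density is then unique, smooth and positive. For continuous $\phi$, nonnegative or $\rho_u$-integrable, $T^{-1}\int_0^T\phi(X_t)dt\to\int\phi\rho_u$ almost surely from every starting point. For smooth $\rho_u$-integrable $\phi$, the function $w_t(x)=\E_u[\phi(X_t)]$ is smooth for $t\ge0$, solves $\partial_tw=L_uw$, and satisfies $w_t\to\int\phi\rho_u$ and $\nabla w_t\to0$ locally uniformly. Appendix~\ref{app:erg} supplies the passage from compactly supported to integrable $\phi$.
\end{itemize}

\subsection{Driven process}
\label{sec:driven}

By (\ref{eq:ito}), the drift of $tA_t$ is
\be
\alpha_u=f+\hat u\cdot g+\tfrac12\nabla\cdot(Dg).
\ee
We call an ergodic drift $u$ \emph{admissible} if $\alpha_u$, $\|Dg\|^2$ and $\|u-F\|^2$ are $\rho_u$-integrable. This is what we mean by finite stationary costs. Define
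\be
\tA(u)=\int\alpha_u\rho_u,\qquad
K(u|v)=\frac12\int\|u-v\|^2\rho_u,\qquad
K_T(u|v)=\frac1{2T}\int_0^T\|u-v\|^2dt,
\ee
where the last integral is taken along the path with drift $u$. For admissible $u$, the ergodic theorem and (\ref{eq:mart}) give
\be
A_T\to\tA(u),\qquad K_T(u|F)\to K(u|F)
\label{eq:lln}
\ee
almost surely, and the expectations converge to the same limits.

A drift can equally be described by its density $\rho=\rho_u$ and its current $j=J_{u,\rho}=\hat u\rho-\frac12D\nabla\rho$. Since $j-J_{F,\rho}=\rho(u-F)$, we have
\be
\tA(u)=\int f\rho+\int g\cdot j,\qquad
K(u|F)=\frac12\int\frac{\|j-J_{F,\rho}\|^2}{\rho},
\label{eq:rhoj}
\ee
where $\int g\cdot j$ is read in the weak sense, with the derivative moved off $\rho$. These are the contraction $\tA(\rho,j)$ and the level-2.5 functional $K(\rho,j)$ of \cite{CT2}. Every smooth pair with $\rho>0$, $\int\rho=1$ and $\nabla\cdot j=0$ that meets the three integrability conditions comes from exactly one admissible drift (Appendix~\ref{app:pairs}).

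The tilted generator is
\be
\cL_k=\hat F\cdot(\nabla+kg)+\tfrac12(\nabla+kg)\cdot D(\nabla+kg)+kf .
\ee
We fix $k\in\R$ and assume the following throughout Secs.~\ref{sec:var} and \ref{sec:cont}.
\begin{itemize}
\item[(H1)] There are $\mu\in\R$ and a smooth $r_k>0$ with $\cL_kr_k=\mu r_k$, and the \emph{driven drift}
\be
F_k=F+D(kg+\nabla\ln r_k)
\ee
is admissible.
\item[(H2)] The function $l_k=\rho_{F_k}/r_k$ is integrable. We scale $r_k$ so that $\int l_k=1$.
\item[(H3)] For $k'$ near $k$, $G_T(x,k')$ is finite, and $\Lambda_{k'}$ exists and is finite.
\end{itemize}
These hypotheses spell out the setting of \cite{CT2}, where function classes are left implicit; (H2) is the normalization of the left eigenfunction used there. We do not assume a spectral gap, negligible end-point terms, or the equality $\mu=\Lambda_k$.

On the torus every smooth drift is admissible, and (H1) and (H2) hold for all $k$ by the Krein--Rutman theorem. Then (H3) follows from (\ref{eq:G}) below, whose proof does not use it.

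\section{Variational representations}
\label{sec:var}

\subsection{Main identity}
\label{sec:id}

Let $h>0$ be smooth, possibly time dependent, and put
\be
p=kg+\nabla\ln h,\qquad u_h=F+Dp.
\ee
Conjugation by $h$ turns $\nabla+kg$ into $\nabla+p$. Hence
\be
\frac{\cL_kh}{h}=kf+\hat F\cdot p+\tfrac12\nabla\cdot(Dp)+\tfrac12\|Dp\|^2,\qquad
\frac{\cL_k(hw)}{h}=L_{u_h}w+\frac{\cL_kh}{h}\,w .
\label{eq:conj}
\ee
Now $\frac12\|u-u_h\|^2=\frac12\|u-F\|^2-(u-F)\cdot p+\frac12\|Dp\|^2$ and $\hat u-\hat F=u-F$. The first formula in (\ref{eq:conj}) therefore says that, for every $u$,
\be
\boxed{\;k\alpha_u+L_u\ln h-\tfrac12\|u-F\|^2+\tfrac12\|u-u_h\|^2=\frac{\cL_kh}{h}\;}
\label{eq:square}
\ee
We integrate this identity in two ways.

\emph{Along a path.} The first two terms of (\ref{eq:square}) form the drift of $kf\,dt+p\circ dX_t$. So (\ref{eq:ito}) gives, for any solution of (\ref{eq:sde}) with $K_T(u|F)<\infty$,
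\be
kA_T-K_T(u|F)+K_T(u|u_h)
=\frac1T\int_0^T\frac{(\partial_t+\cL_k)h}{h}\,dt+\frac1T\ln\frac{h(0,x)}{h(T,X_T)}+\frac{M_T}{T}.
\label{eq:path}
\ee
Since $\|Dp\|^2\le2\|u-F\|^2+2\|u-u_h\|^2$, the bound (\ref{eq:mart}) controls the martingale by the two squares on the left:
\be
\frac{|M_T|}{T}\le\frac{Y_\eps}{T}+\eps\,\big[K_T(u|F)+K_T(u|u_h)\big].
\label{eq:absorb}
\ee

\emph{In the stationary state.} If $u$ is admissible, $h$ is independent of time and $\cL_kh/h$ is $\rho_u$-integrable, then
\be
k\tA(u)-K(u|F)+K(u|u_h)=\int\frac{\cL_kh}{h}\,\rho_u .
\label{eq:stat}
\ee
On the torus, this is (\ref{eq:square}) integrated against $\rho_u$, because $\int\rho_uL_u\ln h=0$.

On $\R^d$, the ergodic theorem shows that almost every path visits the unit ball at arbitrarily late times. Let $T\to\infty$ in (\ref{eq:path}) along these times, so that the logarithmic term tends to zero. Taking $\eps=\frac12$ in (\ref{eq:absorb}) shows that $K_T(u|u_h)$ stays bounded, so its limit $K(u|u_h)$ is finite. As $\eps$ is arbitrary, (\ref{eq:absorb}) then gives $M_T/T\to0$. The remaining terms converge to those of (\ref{eq:stat}).

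\subsection{SCGF}
\label{sec:scgf}

The first representation is
\be
\Lambda_k=\max_u\{k\tA(u)-K(u|F)\}=\max_{\rho,j}\{k\tA(\rho,j)-K(\rho,j)\},
\label{eq:var}
\ee
over admissible drifts and their pairs. The only maximizer is $u=F_k$, that is, $\rho=r_kl_k$ and $j=J_{F_k,\rho}$.

To prove it, take $h=r_k$ in (\ref{eq:stat}). The right side is $\mu$ and $u_h=F_k$. This gives (\ref{eq:gap}), and with it (\ref{eq:var}), with $\mu$ in place of $\Lambda_k$.

To identify $\mu$, take $h=r_k$ and $u=F$ in (\ref{eq:path}). In this case $TK_T(F|F_k)=\frac12\langle M\rangle_T$, so (\ref{eq:path}) evaluates the Girsanov density:
\be
\frac{d\PP_{F_k,T}}{d\PP_{F,T}}=e^{M_T-\frac12\langle M\rangle_T}=\frac{r_k(X_T)}{r_k(x)}\,e^{T(kA_T-\mu)}.
\label{eq:dens}
\ee
Consequently,
\be
G_T(x,k)=e^{T\mu}\,r_k(x)\,w_T(x),\qquad w_T(x)=\E_{F_k}[1/r_k(X_T)].
\label{eq:G}
\ee
By the ergodic theorem and (H2), $w_T\to\int l_k=1$. Thus $\mu=\Lambda_k$.

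\subsection{Rate function}
\label{sec:rate}

Let $a_k=\tA(F_k)$ be the value that the driven process makes typical. The second representation is
\be
I(a_k)=\min_{u:\,\tA(u)=a_k}K(u|F)=\min_{\rho,j:\,\tA(\rho,j)=a_k}K(\rho,j),
\label{eq:rate}
\ee
over the same class, with $F_k$ as the only minimizer.

On the constraint set, (\ref{eq:gap}) reads $K(u|F)=ka_k-\Lambda_k+K(u|F_k)$. It therefore suffices to show that $I(a_k)=ka_k-\Lambda_k$. Chebyshev's inequality gives
\be
I(b)\ge k'b-\Lambda_{k'}\qquad\text{for all $b$ and all $k'$ near $k$.}
\label{eq:cheb}
\ee
For the reverse bound, the ergodic theorem provides a constant $c$ such that, for each $\delta>0$ and all large $T$, the event $\{|A_T-a_k|<\delta,\ r_k(X_T)\le c\}$ has $\PP_{F_k,T}$-probability at least $\frac12$. By (\ref{eq:dens}),
\be
\PP_{F,T}\{|A_T-a_k|<\delta\}\ge\frac{r_k(x)}{2c}\,e^{-T(ka_k-\Lambda_k+|k|\delta)},
\ee
which completes the proof.

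The relation $a=a_k$ is expressed in \cite{CT2} as $k=I'(a)$. We have just shown that $a_k$ minimizes $I(b)-kb$, so $k=I'(a_k)$ whenever this derivative exists. Conversely, let $I$ be convex and let $k$ be a subgradient of $I$ at $a$. Then $a$ is also a minimizer, and (\ref{eq:cheb}) gives $\Lambda_{k'}\ge\Lambda_k+(k'-k)b$ for both $b=a$ and $b=a_k$. Hence $a=a_k$ provided that the SCGF is differentiable at $k$. This holds when it is a simple isolated eigenvalue of an analytic family of operators \cite{Kato}, the gapped case considered in \cite{CT2}.

\subsection{Relative entropy}
\label{sec:ent}

Write $S_T(u)=T^{-1}S(\PP_{u,T}\|\PP_{F,T})$, where $S(\QQ\|\PP)=\E_\QQ[\ln d\QQ/d\PP]$. Over admissible drifts,
\begin{align}
\Lambda_k&=\max_u\lim_{T\to\infty}\{k\E_u[A_T]-S_T(u)\}=\lim_{T\to\infty}\sup_u\{k\E_u[A_T]-S_T(u)\},
\label{eq:ent1}\\
I(a_k)&=\min_{u:\,\E_u[A_T]\to a_k}\ \lim_{T\to\infty}S_T(u).
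\label{eq:ent2}
\end{align}
The maximum and the minimum are attained only at $F_k$.

By Girsanov's theorem, $S_T(u)=\E_u[K_T(u|F)]$. In view of (\ref{eq:lln}), the maximum and the minimum are thus (\ref{eq:var}) and (\ref{eq:rate}) again. The limit and the supremum can be exchanged because Jensen's inequality bounds all path measures at once:
\be
k\E_\QQ[A_T]-\frac1TS(\QQ\|\PP_{F,T})\le\frac1T\ln G_T(x,k)\longrightarrow\Lambda_k .
\label{eq:jensen}
\ee
The same bound shows that no family of path measures with $\E_{\QQ_T}[A_T]\to a_k$, Markovian or not, improves on (\ref{eq:ent2}).

In \cite{CT2} the constraint is written as $\E_u[A_T]=a$. The driven process generally meets it only in the limit, which is why we read it as in (\ref{eq:ent2}). The exact constraint is discussed in Appendix~\ref{app:exact}.

\subsection{Spectral eigenfunctions}

Let $\Phi(\rho,h)=\int\rho\,\cL_kh/h$, for probability densities $\rho$ and smooth $h>0$ for which the integral converges absolutely. Then
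\be
\Lambda_k=\max_{h:\,u_h\text{ admissible}}\Phi(\rho_{u_h},h),\qquad
\Phi(\rho,r_k)=\Lambda_k\le\Phi(\rho_{F_k},h).
\label{eq:eig}
\ee
The maximum is attained, and the inequality is an equality, only for $h\propto r_k$.

For the first formula, put $u=u_h$ in (\ref{eq:stat}) and use (\ref{eq:gap}), which gives $\Phi(\rho_{u_h},h)=\Lambda_k-K(u_h|F_k)$. For the inequality, put $u=F_k$, which gives $\Phi(\rho_{F_k},h)=\Lambda_k+K(F_k|u_h)$. The remaining equality is the eigenvalue equation.

Thus $(\rho_{F_k},r_k)$ is a saddle point of $\Phi$, and is stationary under smooth compactly supported variations. In the variables $(l,r)=(\rho/h,h)$, this means that $\int l\,\cL_kr$ is stationary at $(l_k,r_k)$ subject to $\int lr=1$, with value $\Lambda_k$. This holds for every $g$, whereas \cite{CT2} requires $g=0$. When $g=0$ we have $\cL_k=L_F+kf$. Under the further constraint $\int lrf=a_k$, the functional $-\int l\,L_Fr$ is then stationary at the same point, with value $ka_k-\Lambda_k=I(a_k)$.

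\section{Optimal control representations}
\label{sec:cont}

\subsection{Controlled process}

A \emph{control} is any progressively measurable drift $u_t$, together with a weak solution of (\ref{eq:sde}) on $[0,T]$, such that $\E_u[K_T(u|F)]<\infty$. It need not be Markovian or ergodic. The problem is to maximize the expectation of $T[kA_T-K_T(u|F)]$. A horizon $[t,T]$ reduces to this case by a shift of time.

Define
\be
\Lambda_t^T(x)=\ln G_{T-t}(x,k),\qquad u_t^*=F+D(kg+\nabla\Lambda_t^T).
\ee
The control representation states that $u^*$ is a control and that every control satisfies
\be
\E_u[kA_T-K_T(u|F)]=\frac1T\Lambda_0^T(x)-\E_u[K_T(u|u^*)],
\label{eq:cont}
\ee
with the value $-\infty$ allowed. Hence $\Lambda_t^T$ is the value function, and $u^*$ is the only optimal control up to null sets. Moreover, the Hamilton--Jacobi--Bellman (HJB) equation
\be
-\partial_t\Lambda_t^T=\max_{u\in\R^d}\big\{k\alpha_u-\tfrac12\|u-F\|^2+L_u\Lambda_t^T\big\},\qquad\Lambda_T^T=0,
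\label{eq:hjb}
\ee
holds, and for fixed $t$, locally uniformly in space,
\be
\lim_{T\to\infty}\frac{\Lambda_t^T}{T}=\Lambda_k,\qquad\lim_{T\to\infty}u_t^*=F_k .
\label{eq:lim}
\ee

\subsection{Optimal controller}

In (\ref{eq:G}) we have $w_T\to1$ and $\nabla w_T\to0$, which gives (\ref{eq:lim}). Also $\partial_Tw=L_{F_k}w$, so $\partial_TG=\cL_kG$ by (\ref{eq:conj}). We now take $h(t,\cdot)=G_{T-t}(\cdot,k)$, for which
\be
(\partial_t+\cL_k)h=0,\qquad h(T,\cdot)=1,\qquad u_h=u^* .
\ee
At each point, the square $\|u-u_h\|^2$ in (\ref{eq:square}) has minimum zero over $u$; this is (\ref{eq:hjb}). The path identity (\ref{eq:path}) becomes
\be
kA_T-K_T(u|F)=\frac1T\Lambda_0^T(x)-K_T(u|u^*)+\frac{M_T}{T}.
\label{eq:pathG}
\ee
If $K_T(u|u^*)$ is integrable, so is $\langle M\rangle_T$. Then $M_T$ has mean zero and (\ref{eq:cont}) follows. Otherwise, (\ref{eq:absorb}) with $\eps=\frac12$ shows that both sides of (\ref{eq:cont}) are $-\infty$.

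It remains to see that $u^*$ is a control. For $u=F$, (\ref{eq:pathG}) reads
\be
e^{M_T-\frac12\langle M\rangle_T}=\frac{e^{TkA_T}}{G_T(x,k)} .
\ee
The right side has mean one. By Girsanov's theorem, the process has drift $u^*$ under the measure with this density, known as the canonical measure. Under that measure $A_T$ is integrable, by (H3). Then (\ref{eq:pathG}) with $u=u^*$ and (\ref{eq:absorb}) with $\eps=\frac12$ show that $K_T(u^*|F)$ is integrable, as required.

Finally, (\ref{eq:lln}) and (\ref{eq:var}) give the pathwise form of the result:
\be
\Lambda_k=\max_{u\text{ admissible}}\ \lim_{T\to\infty}\{kA_T-K_T(u|F)\}.
\label{eq:as}
\ee
The limit is almost sure under the law of the process with drift $u$, and is taken first because that law depends on $u$. The only maximizer is $F_k$.

\subsection{Comparison with previous works}
\label{sec:comp}

The main route in \cite{CT2} obtains the optimal values from the level-2.5 LDP and the contraction and Laplace principles. It locates the optimizer by Lagrange multipliers or ensemble equivalence. The control problem is solved separately, by dynamic programming, a Hopf--Cole transform and a spectral expansion. Of these steps, only the logarithm of $h$ survives here.

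The shorter relative entropy proof in \cite{CT2} has three inputs. It takes the density (\ref{eq:dens}) from \cite{CT1}, discards the end-point terms by assumption, and reaches the density--current form through a result of Barato and Chetrite \cite{BC}. Here the density is one case of the main identity, the end-point term vanishes along return times, and the density--current form is obtained directly. On the torus, the proof that $F_k$ is the unique maximizer uses no path measure at all: it consists of (\ref{eq:square}) and one integration.

Among control proofs, that of \cite{BCCK} uses a dual problem for sufficiency and infinite-dimensional multipliers for necessity, both of which are replaced by (\ref{eq:gap}). The closest antecedent of our torus argument is Theorem~2.2 of \cite{ABBK}, where the HJB equation for $g=0$ is integrated against stationary measures on a bounded domain. On $\R^d$, that work first restricts to measures integrating $\|D\nabla\ln r_k\|^2$, and lifts the restriction under further conditions on the coefficients. In our setting the corresponding integrability follows at once from (\ref{eq:absorb}). On the other hand, \cite{ABBK} treats a nonlinear eigenvalue problem with rougher coefficients and constructs the eigenfunction, which we do not attempt.

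\section{Conclusions}

Under (H1)--(H3), the representations of the driven diffusion come from substitutions in (\ref{eq:square}):
\begin{center}
\begin{tabular}{lll}
\hline
Drift $u$\qquad\qquad & Function $h$\qquad & Result\\
\hline
admissible & $r_k$ & SCGF, rate function and entropy principles\\
$F$ & $r_k$ & path measure of the driven process\\
$u_h$ or $F_k$ & free & eigenfunction principles\\
any control & $G_{T-t}$ & value function and optimal controller\\
$F$ & $G_{T-t}$ & path measure of the optimal controller\\
\hline
\end{tabular}
\end{center}
The identity also measures the quality of approximations. An admissible trial drift underestimates $\Lambda_k$ by exactly $K(u|F_k)$. If it satisfies $\tA(u)=a_k$, it overestimates $I(a_k)$ by the same amount.

\appendix

\section{Technical points}

\subsection{Ergodic theorem for unbounded functions}
\label{app:erg}

Let $u$ be ergodic and write $P_t\phi(x)=\E_u[\phi(X_t)]$. For $\phi\in C_c^\infty$, it is classical that $P_t\phi$ is smooth for $t\ge0$, solves the backward equation and converges pointwise to $\int\phi\rho_u$.

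Let $B'\subset B$ be concentric balls of different radii. Interior regularity for the hypoelliptic operator $\partial_t-L_u$ \cite{Treves} bounds each derivative of a solution on $\{t\}\times B'$ by its $L^1$ norm on $(t-1,t+1)\times B$, with a constant independent of $t$. Since $\rho_u$ is invariant and bounded below on $B$,
\be
\sup_{B'}|\partial^\beta P_t\phi|\le C_\beta\int|\phi|\rho_u\qquad(t\ge1).
\label{eq:int}
\ee
By the Arzel\`a--Ascoli theorem, $P_t\phi$ therefore converges locally uniformly together with its gradient. If $\phi$ vanishes on $B$, then $P_t\phi$ extends by zero to $t<0$ as a solution on $B$, and (\ref{eq:int}) holds for all $t\ge0$.

Now let $\phi\ge0$ be smooth and $\rho_u$-integrable. Take smooth compactly supported cutoffs $\chi_n\uparrow1$, with $\chi_n=1$ on the ball of radius $n$. Applying (\ref{eq:int}) to $(\chi_m-\chi_n)\phi$ shows that $P_t(\chi_n\phi)$ and each of its derivatives converge uniformly on $[0,\infty)\times B'$. The limit is $P_t\phi$ by monotone convergence, and it inherits all the stated properties. A signed $\phi$ is the difference of $\sqrt{1+\phi^2}$ and $\sqrt{1+\phi^2}-\phi$.

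\subsection{Densities and currents}
\label{app:pairs}

A smooth pair with $\rho>0$ determines $u$ through $j=J_{u,\rho}$, and $\nabla\cdot j=0$ means $L_u^\dagger\rho=0$. On the torus this already gives $\rho=\rho_u$.

On $\R^d$ we must exclude explosion when $K(\rho,j)<\infty$. Start both diffusions from $\rho$, and let $\tau_n$ be the exit time from the ball of radius $n$. By the maximum principle, the process with drift $u$ killed at $\tau_n$ has density at most $\rho$ at all times. The relative entropy of the two processes stopped at $T\wedge\tau_n$ is therefore at most $TK(\rho,j)$. The entropy inequality gives
\be
\PP_{u,T}\{\tau_n\le T\}\le\frac{TK(\rho,j)+\ln2}{-\ln\PP_{F,T}\{\tau_n\le T\}}\longrightarrow0 .
\ee
So there is no explosion from almost every starting point, and by ellipticity none from any. The density of $X_t$ is at most $\rho$ and has mass one, so it equals $\rho$.

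\subsection{Exact constraint at finite times}
\label{app:exact}

If $I$ is differentiable at $a_k$, then
\be
I(a_k)=\lim_{T\to\infty}\ \inf_{\QQ:\,\E_\QQ[A_T]=a_k}\frac1TS(\QQ\|\PP_{F,T}),
\ee
where $\QQ$ ranges over all path measures, not only those of homogeneous drifts.

The lower bound is (\ref{eq:jensen}). By (\ref{eq:cheb}), $k$ minimizes $\Lambda_{k'}-k'a_k$. Any other minimizer would be a second subgradient of $I$ at $a_k$, so the minimum is strict. The smooth convex functions $T^{-1}\ln G_T(x,k')-k'a_k$ converge uniformly near $k$, and thus have critical points $k_T\to k$. The canonical measure with parameter $k_T$ meets the constraint exactly. Its relative entropy per unit time is $k_Ta_k-T^{-1}\ln G_T(x,k_T)$, which tends to $I(a_k)$.

\section{Jump processes}
\label{app:jump}

Consider rates $W(x,dy)$ on a general state space, with finite escape rates $\lambda(x)$. The observable $TA_T$ is $\int_0^Tf\,dt$ plus the sum of $g(X_{t^-},X_{t^+})$ over the jumps. Suppose that $0<r_k<\infty$ is an eigenfunction of $\cL_k=We^{kg}-\lambda+kf$ with eigenvalue $\mu$. Put $\Delta(x,y)=\ln r_k(y)-\ln r_k(x)$. The driven rates and their escape rates are
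\be
W_k=We^{kg+\Delta},\qquad\lambda_k=\lambda-kf+\mu,
\label{eq:Wk}
\ee
where the second formula is the eigenvalue equation.

Let $\rho$ be a probability measure, and let $C(dx,dy)$ be a finite measure with equal marginals. Define
\be
\tA(\rho,C)=\int f\,d\rho+\int g\,dC,\qquad
K_W(\rho,C)=\int\Big(\ln\frac{dC}{d(\rho W)}-1\Big)dC+\int\lambda\,d\rho,
\ee
with $K_W=\infty$ unless $C\ll\rho W$. Call the pair admissible if $f,\lambda\in L^1(\rho)$, $g\in L^1(C)$ and $K_W<\infty$. For admissible pairs, the analog of (\ref{eq:gap}) is
\be
k\tA(\rho,C)-K_W(\rho,C)=\mu-K_{W_k}(\rho,C).
\label{eq:gapjump}
\ee

To prove it, note that
\be
\ln\frac{dC}{d(\rho W_k)}=\ln\frac{dC}{d(\rho W)}-kg-\Delta .
\label{eq:logs}
\ee
The measures $\rho W$ and $\rho W_k$ are finite and $z\ln z\ge-1/e$, so both logarithms have $C$-integrable negative parts. As $K_W<\infty$, the logarithm on the right is integrable, and hence so is $\Delta^+$. Let $\Delta_n$ be the increment of $\ln r_k$ truncated to $[-n,n]$. Equality of the marginals gives $\int\Delta_n^+dC=\int\Delta_n^-dC$, and $\Delta_n^\pm\uparrow\Delta^\pm$. Thus $\int\Delta\,dC=0$. Integrating (\ref{eq:logs}) and using (\ref{eq:Wk}) gives (\ref{eq:gapjump}).

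Since $z\ln z-z+1\ge0$ with equality only at $z=1$, the functional $K_{W_k}$ is nonnegative and vanishes only for $C=\rho W_k$. Equality of the marginals is then the stationarity equation for $W_k$. Suppose that this equation has a unique probability solution, whose pair is admissible. This pair is then the only maximizer of $k\tA-K_W$, with value $\mu$. It is also the only minimizer of $K_W$ at its own value $a_k$ of $\tA$. Writing $C=\rho Q$ gives the versions in terms of rates $Q$.

For the dynamical statements, we take all processes to be nonexplosive. The empirical cost of rates $Q\ll W$ with escape rates $\lambda_Q$ is
\be
K_T=\frac1T\ln\frac{d\PP_{Q,T}}{d\PP_{W,T}}
=\frac1T\sum_{\text{jumps}}\ln\frac{dQ}{dW}-\frac1T\int_0^T(\lambda_Q-\lambda)\,dt .
\ee
For $Q=W_k$ the sum of $\Delta$ telescopes, which gives (\ref{eq:dens}) and (\ref{eq:G}).

On a general state space ergodicity is not automatic, so we assume what \cite{CT2} uses. First, the law of the driven process converges in total variation. Second, $A_T$ and $K_T$ converge to $\tA$ and $K_W$, almost surely and in mean, for $W_k$ and the competing rates. Third, there is no boundary effect: $\ln w_T(x)=o(T)$. For an irreducible process on a countable space, the third condition follows from the first and (H2), because the driven transition probabilities are at most $\rho_{W_k}(y)/\rho_{W_k}(x)$.

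Then (\ref{eq:G}) gives $\mu=\Lambda_k$. The proofs of (\ref{eq:rate}), (\ref{eq:ent1}), (\ref{eq:ent2}) and (\ref{eq:as}) apply unchanged, with (\ref{eq:gapjump}) in place of (\ref{eq:gap}).

\section{Markov chains}
\label{app:chain}

Let $\Pi$ be a transition kernel and $A_N=N^{-1}\sum_{i<N}g(X_i,X_{i+1})$. Suppose that $(\Pi e^{kg})r_k=e^\mu r_k$ with $0<r_k<\infty$. The driven kernel is $\Pi_k=\Pi e^{kg+\Delta-\mu}$.

For a probability measure $C$ with both marginals equal to $\rho$, put $\tA(C)=\int g\,dC$ and $K_\Pi(C)=S(C\|\rho\Pi)$. If $g\in L^1(C)$ and $K_\Pi(C)<\infty$, the truncation argument above gives $\int\Delta\,dC=0$, and so
\be
k\tA(C)-K_\Pi(C)=\mu-K_{\Pi_k}(C).
\ee
The last term vanishes exactly when $C$ is a stationary two-step law of the driven chain. Multiplying the ratios $d\Pi_k/d\Pi$ along a path gives (\ref{eq:dens}). Under the assumptions on the driven process and its competitors made in Appendix~\ref{app:jump}, the same representations follow with $N$ in place of $T$.

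\begin{thebibliography}{99}

\bibitem{CT1} R. Chetrite and H. Touchette, Nonequilibrium Markov processes conditioned on large deviations, Ann. Henri Poincar\'e \textbf{16}, 2005 (2015); arXiv:1405.5157.

\bibitem{CT2} R. Chetrite and H. Touchette, Variational and optimal control representations of conditioned and driven processes, J. Stat. Mech. P12001 (2015); arXiv:1506.05291.

\bibitem{Cloete} D. W. H. Cloete and H. Touchette, Stochastic optimisation method for estimating large deviations, arXiv:2609.24473 (2026).

\bibitem{FS} W. H. Fleming and H. M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed. (Springer, 2006).

\bibitem{Holland} C. J. Holland, A minimum principle for the principal eigenvalue for second-order linear elliptic equations with natural boundary conditions, Comm. Pure Appl. Math. \textbf{31}, 509 (1978).

\bibitem{Karatzas} I. Karatzas, On a stochastic representation for the principal eigenvalue of a second-order differential equation, Stochastics \textbf{3}, 305 (1980).

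\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, On a variational formula for the principal eigenvalue for operators with maximum principle, Proc. Natl. Acad. Sci. USA \textbf{72}, 780 (1975).

\bibitem{BCCK} J. Bierkens, V. Y. Chernyak, M. Chertkov and H. J. Kappen, Linear PDEs and eigenvalue problems corresponding to ergodic stochastic optimization problems on compact manifolds, J. Stat. Mech. 013206 (2016); arXiv:1303.0126.

\bibitem{ABBK} A. Arapostathis, A. Biswas, V. S. Borkar and K. Suresh Kumar, A variational characterization of the risk-sensitive average reward for controlled diffusions on $\R^d$, SIAM J. Control Optim. \textbf{58}, 3785 (2020); arXiv:1903.08346.

\bibitem{CCC} I. Csisz\'ar, T. M. Cover and B.-S. Choi, Conditional limit theorems under Markov conditioning, IEEE Trans. Inform. Theory \textbf{33}, 788 (1987).

\bibitem{HW} M. Hayashi and S. Watanabe, Information geometry approach to parameter estimation in Markov chains, Ann. Statist. \textbf{44}, 1495 (2016); arXiv:1401.3814. The Pythagorean relation is credited there to H. Nagaoka.

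\bibitem{Jack} R. L. Jack, Ergodicity and large deviations in physical systems with stochastic dynamics, Eur. Phys. J. B \textbf{93}, 74 (2020); arXiv:1910.09883.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed. (Springer, 1999).

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes} (Springer, 1979).

\bibitem{Khas} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed. (Springer, 2012), Chap.~4.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. (Springer, 1976), Chap.~VII.

\bibitem{BC} A. C. Barato and R. Chetrite, A formal view on level 2.5 large deviations and fluctuation relations, J. Stat. Phys. \textbf{160}, 1154 (2015); arXiv:1408.5033.

\bibitem{Treves} F. Tr\`eves, \emph{Topological Vector Spaces, Distributions and Kernels} (Academic Press, 1967), Chap.~52.

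\end{thebibliography}

\end{document}
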